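\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\newcommand{\hT}{\hat\Theta_T}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{The Almost Sure Limit of Least Squares\\ in a General Autoregression under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
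\maketitle

\begin{abstract}
We take the strong consistency theory of Lai and Wei, for autoregressions with any mixture of stable, unit and explosive roots, in three new directions. First, the least-squares estimator of the autoregressive coefficients converges almost surely for stationary, ergodic, square integrable innovations that obey no exact finite linear relation, however they are correlated. Scalar models need nothing more. Vector models with unit roots need two conditions on the spectrum at those roots, and neither can be dropped. Under these conditions the limit is explicit: it keeps the unit roots and the excited explosive roots, and its other roots are stable. Second, the forward average that excites an explosive root has no atoms, for such innovations, unless it is a function of the past. Third, for non-degenerate martingale differences, a sharp unconditional second-moment bound replaces the conditional Marcinkiewicz--Zygmund condition. This covers stationary GARCH and stochastic volatility with finite variance.
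\end{abstract}

\section{Introduction}
This paper gives three results on least squares in autoregressions whose roots are unrestricted. The first is an ergodic theorem. If the innovations are stationary, ergodic, square integrable and linearly non-degenerate, the estimated autoregressive coefficients converge almost surely. A further assumption is needed only for vector models with unit roots. The second result is a dichotomy for the atoms of the forward average of \citet{And}, which decides whether an explosive root shows in the data. The third identifies what consistency requires. If the explosive roots are excited, and no single date or direction dominates the sum of squared innovations, then least squares is consistent in all autoregressions exactly when the sample autocorrelations of the innovations vanish. Finite variance is then enough for stationary ergodic martingale differences.

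\medskip
The general strong consistency theorem is due to \citet{LWa} for scalar models, \citet{LW85} for vector models, and \citet{N05} for models with deterministic terms. It rests on three hypotheses. \emph{First}, the innovations are martingale differences. \emph{Second}, their conditional variances stay away from singularity. \emph{Third}, they satisfy the Marcinkiewicz--Zygmund condition
\begin{equation}\label{eq:mz}
\sup_t \E\big[|\e_t|^{2+\delta}\mid\F_{t-1}\big]<\infty\quad a.s.\quad\text{for some }\delta>0 .
\end{equation}
This fails whenever the conditional variance is an unbounded ergodic process, as it is for Gaussian ARCH. In vector models the explosive roots must also have geometric multiplicity one. The remaining, singular, case is studied for martingale differences by \citet{DST}, \citet{N08} and \citet{PM}.

\medskip
Much less is known under serial correlation. \citet{TT} find probability limits for scalar ARMA processes with stable and unit roots, and \citet{Ph} treats one unit root under mixing. \citet{MP} treat the explosive AR(1) with linear process innovations. Our starting point is \citet{Blu}, who shows that Anderson's AR(1) results need neither centering nor zero correlation. He assumes that the forward average is non-zero, and verifies this for Gaussian ARMA and stochastic volatility, but not for ARCH. He proposes carrying the approach to general autoregressions as an alternative to \eqref{eq:mz}, and proves weak consistency for an AR(2) under high-level conditions. We know of no earlier almost sure limit that allows both arbitrary roots and arbitrary serial correlation.

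\medskip
Our convergence proof is deterministic. Describing a single sequence by its sample autocovariances goes back to \citet{Wie}, and is standard for stable systems \citep{Lju}. The split into stable, unit root and explosive parts is that of Lai and Wei; see also \citet{BFH}. The new step is to study the fitted values, whose sum of squares is bounded for free, in place of the design matrix. Summation by parts shows that any weak limit of their unit root part is a stationary solution of a unit root equation, and so must vanish. No growth rate for integrated regressors is ever needed. We do not obtain the rates of \citet{N05} for non-explosive coefficients. We treat the coefficient of the deterministic terms only when these share no root with the autoregression.

\medskip
Section \ref{sec:res} contains the convergence theorems and the results on the forward average. Section \ref{sec:imp} applies them to consistency and to Anderson's expansion in higher order models. All proofs are in the appendix.

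\section{Results}\label{sec:res}

\subsection{Definitions}
We study the $n$-dimensional equation
\begin{equation}\label{eq:model}
x_t=A_1x_{t-1}+\dots+A_kx_{t-k}+\mu d_t+\e_t,\qquad t\ge1,
\end{equation}
with arbitrary real coefficients and initial values. As in \citet{N05}, the deterministic term $d_t\in\R^m$ obeys $d_t=Dd_{t-1}$, the eigenvalues of $D$ have modulus one, and $d_1,\dots,d_m$ are linearly independent. This allows constants, polynomial trends and seasonal dummies, as well as $m=0$.

Put $N:=nk$, $\Theta:=(A_1,\dots,A_k)$ and $X_t:=(x_t',\dots,x_{t-k+1}')'$. Let $(\hT,\hat\mu_T)$ be the least-squares coefficients of $x_t$ on $(X_{t-1},d_t)$ for $t=1,\dots,T$, taken of minimal norm if they are not unique. The residuals are $\hat e_t$. The companion form is
\[
X_t=AX_{t-1}+J(\mu d_t+\e_t),\qquad J:=(I_n,0,\dots,0)'.
\]
The matrix $(J,AJ,\dots,A^{k-1}J)$ is block triangular with identity blocks on the diagonal. Hence
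\begin{equation}\label{eq:ctrl}
\text{the columns of }A^jJ,\ j\ge0,\text{ span }\R^N .
\end{equation}
In particular $\ell J\neq0$ for every left eigenvector $\ell$ of $A$.

The \emph{roots} are the eigenvalues of $A$. Let $P_s,P_u,P_e$ be the spectral projections for the roots of modulus less than, equal to and greater than one, with ranges $E_s,E_u,E_e$. Negative powers of $A$ are only applied on $E_e$. Let $\Lambda$ consist of the unit roots and the eigenvalues of $D$. Define
\begin{equation}\label{eq:z}
z:=P_eX_0+\sum_{j=1}^\infty A^{-j}P_eJ(\mu d_j+\e_j),\qquad
K:=\spn\{A^jz:j\ge0\},\qquad M:=E_u\oplus K .
\end{equation}
The vector $z$ is the \emph{forward average}. Its series converges under each of our assumptions. We call the eigenvalues of $A$ restricted to $K$ the \emph{excited} explosive roots. Finally, define the two-sided filter
\[
H(\zeta):=\sum_{j\in\mathbb Z}H_j\zeta^j,\qquad H_j:=A^jP_sJ\ \ (j\ge0),\qquad H_j:=-A^{j}P_eJ\ \ (j<0).
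\]

Throughout, $L$ is the lag operator, $\zeta$ runs over the unit circle, and $^*$ is the conjugate transpose. For a non-negative Hermitian $n\times n$ matrix measure $F$ on the circle, and row-valued functions $p,q$, write $\langle p,q\rangle_F:=\int p(\zeta)F(d\zeta)q(\zeta)^*$. The resulting space $L^2(F)$ is a Hilbert space \citep{Ros}, in which the Laurent polynomials are dense. In sample quantities, $\e_t$ is read as zero for $t\le0$.

\subsection{Convergence Results}\label{sec:conv}
We start from one fixed sequence of innovations. Probability enters later, and only to verify the following assumption.

\begin{assumption}\label{ass:path}
There are numbers $c_T\to\infty$ and a matrix measure $F$ such that, as $T\to\infty$ through an infinite set $\mathcal T$,
\begin{align}
c_T^{-1}\sum_{t=1}^T\e_{t-h}\e_t'&\to\int\zeta^hF(d\zeta)&&\text{for every }h\ge0,\label{eq:P1}\\
c_T^{-1}\sum_{t=1}^\infty\theta^{|T-t|}|\e_t|^2&\to0&&\text{for every }\theta\in(0,1).\label{eq:P2}
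\end{align}
\end{assumption}

\begin{remark}\label{rem:P2}
If $\mathcal T=\mathbb N$ and $c_T=T$, then \eqref{eq:P1} gives $|\e_t|^2=o(t)$, which implies \eqref{eq:P2}. The assumption then says only that the sample autocovariances converge. Other choices of $c_T$ and $\mathcal T$ will handle infinite variance and convergence in probability.
\end{remark}

\begin{assumption}\label{ass:F}
The measure $F$ has the following properties.
\begin{itemize}
\item[(a)] $\|p\|_F>0$ for every non-zero row polynomial $p$.
\item[(b)] $F$ has no atom in $\Lambda$.
\item[(c)] If $\ell A=\lambda\ell$ with $\ell\ne0$ and $|\lambda|=1$, then $\ell J/(1-\lambda\zeta)\notin L^2(F)$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (a) excludes exact linear relations among finitely many innovations. Part (c) says that overdifferenced innovations do not cancel a unit root. It holds if the spectral density is bounded away from singularity near the unit roots. The measure $F$ may have long memory, a singular part, and atoms outside $\Lambda$.
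\end{remark}

The candidate for the asymptotic bias is a population regression coefficient, constrained to vanish on $M$. For a real $n\times N$ matrix $B$, put
\[
\Omega(B):=\int\{I-\zeta BH(\zeta)\}\,F(d\zeta)\,\{I-\zeta BH(\zeta)\}^* .
\]

\begin{lemma}\label{lem:limit}
Under Assumption \ref{ass:F}(a), $\tr\Omega(B)$ has a unique minimizer $\Delta$ among the matrices with $BM=0$. The companion matrix $A+J\Delta$ of $\Theta+\Delta$ agrees with $A$ on $M$. Its remaining $N-\dim M$ eigenvalues lie strictly inside the unit circle.
\end{lemma}

\begin{theorem}\label{thm:path}
Under Assumptions \ref{ass:path} and \ref{ass:F}, the following hold as $T\to\infty$ through $\mathcal T$.
\begin{itemize}
\item[(i)] $\hT\to\Theta+\Delta$ and $c_T^{-1}\sum_{t=1}^T\hat e_t\hat e_t'\to\Omega(\Delta)$.
\item[(ii)] $(\hT-\Theta)A^Tv=o(\sqrt{c_T})$ for every $v\in K$. If $\rho$ is a simple eigenvalue of $A$ restricted to $K$, the nearest fitted root satisfies $\hat\rho_T-\rho=o(\sqrt{c_T}\,|\rho|^{-T})$.
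\item[(iii)] If $c_T=O(T)$, and $A$ and $D$ have no common eigenvalue, then $\hat\mu_T\to\mu-\Delta GD^{-1}$, where $G:=\sum_{j\in\mathbb Z}H_j\mu D^{-j}$.
\end{itemize}
\end{theorem}

Serial correlation may thus bias every coefficient. Even so, the fitted model recovers each unit root and each excited explosive root with its multiplicity, and in the limit it has no other root on or outside the unit circle. We now let the innovations be random.

\begin{assumption}\label{ass:stat}
The process $(\e_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $\E|\e_t|^2<\infty$. The measure $F$ is defined by $\E[\e_{t-h}\e_t']=\int\zeta^hF(d\zeta)$.
\end{assumption}

No centering, mixing or martingale property is imposed. Let $\bar s_t:=\sum_{j\in\mathbb Z}H_j\e_{t-j}$, and let the columns of $R$ be a basis of $M^\perp$.

\begin{theorem}\label{thm:stat}
Under Assumptions \ref{ass:F} and \ref{ass:stat}, the conclusions of Theorem \ref{thm:path} hold almost surely with $\mathcal T=\mathbb N$ and $c_T=T$, simultaneously for all $\mu$ and all initial values. In particular,
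\begin{equation}\label{eq:limit}
\hT\overset{a.s.}{\longrightarrow}\Theta+\E[\e_t\bar s_{t-1}']\,R\,\big(R'\,\E[\bar s_t\bar s_t']\,R\big)^{-1}R',
\end{equation}
where the last term is zero if $M=\R^N$. If there are no unit roots, Assumptions \ref{ass:F}(a) and \ref{ass:stat} alone imply that $\hT$ converges almost surely.
\end{theorem}

The limit in \eqref{eq:limit} is random only through $K$. When a vector model has unit roots, neither (b) nor (c) can be omitted.

\begin{example}
Let $\eta_{1,t},\eta_{2,t}$ be independent standard normal variables, $x_{1,t}=\sum_{j=1}^t\eta_{1,j}$ and $x_{2,t}=1+\eta_{2,t}$. Take $k=1$ and $m=0$. These data satisfy \eqref{eq:model} with $A=\mathrm{diag}(1,0)$ and $\e_{2,t}=1+\eta_{2,t}$, where only (b) fails. They also satisfy it with $A=I_2$ and $\e_{2,t}=\eta_{2,t}-\eta_{2,t-1}$, where only (c) fails. Partialling out $x_{1,t-1}$ gives
\[
(\hT)_{22}=\frac{1-R_T^2}{2-R_T^2}+o_\Prob(1),\qquad R_T^2:=\frac{(\sum_{t=1}^Tx_{1,t-1})^2}{T\sum_{t=1}^Tx_{1,t-1}^2}.
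\]
By Donsker's theorem, $R_T^2$ has a non-degenerate limit law. Deleting finitely many $\eta_{1,j}$ changes $R_T^2$ by $o_\Prob(1)$, so a limit in probability would be constant by Kolmogorov's zero-one law. Hence $\hT$ does not converge, even in probability.
\end{example}

This example needs a random walk and an unmodelled mean in different coordinates. For a single series there is no such obstruction.

\begin{theorem}\label{thm:scalar}
Let $n=1$, let Assumption \ref{ass:stat} hold, and let $F$ have infinite support. Then $\hT$ converges almost surely to a finite limit, whatever the roots, the deterministic term $d_t$ and the initial values.
\end{theorem}

For $n=1$, infinite support is the same as Assumption \ref{ass:F}(a). It excludes only innovations that are finite sums of sinusoids. If (b) or (c) fails, the limit need not be \eqref{eq:limit}. The proof describes it.

\subsection{Properties of $z$}\label{sec:z}
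It remains to decide when all explosive roots are excited. The Hautus test of control theory reduces this to a scalar question.

\begin{lemma}\label{lem:hautus}
$K=E_e$ if and only if $\ell z\neq0$ for every left eigenvector $\ell$ of $A$ with an explosive eigenvalue. This is impossible if an explosive root has geometric multiplicity greater than one.
\end{lemma}

If $\ell A=\rho\ell$ with $|\rho|>1$, then $\ell z$ is the sum of $\ell X_0$, a constant, and $Z_0$, where
\[
Z_t:=\sum_{j=1}^\infty\rho^{-j}a\e_{t+j},\qquad a:=\ell J\ne0 .
\]
We therefore need to know whether $Z_0$ can equal a quantity fixed at time zero. Boundedness, zero correlation and geometric mixing together do not prevent this.

\begin{example}
Let $\rho>1$. Let $u_t$ be the stationary Markov chain on $\{-1,0,1\}$ that keeps its value with probability $1/\rho$ and is otherwise redrawn uniformly. Its autocorrelations are $\rho^{-|h|}$, so $\e_t:=u_t-\rho u_{t-1}$ is serially uncorrelated. For $x_t=\rho x_{t-1}+\e_t$ with $x_0=0$, the series \eqref{eq:z} telescopes to $z=-u_0$. With probability $1/3$ we have $z=0$ and $x_t=u_t$, and least squares then converges to $1/\rho$.
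\end{example}

Under stationarity, perfect predictability of $Z_0$ is the only way in which this can happen.

\begin{theorem}\label{thm:z}
Let $a$ be a complex row and let $\rho$ be complex with $|\rho|>1$.
\begin{itemize}
\item[(i)] Let $(\e_t)_{t\in\mathbb Z}$ be stationary and ergodic with $\E\log^+|\e_t|<\infty$, and let $\F_t=\sigma(\e_j:j\le t)$. Either $Z_0$ is almost surely equal to an $\F_0$-measurable variable, or $\Prob(Z_0=\xi)=0$ for every $\F_0$-measurable $\xi$.
\item[(ii)] Let $(\e_t,\F_t)_{t\ge1}$ be a uniformly integrable martingale difference sequence, and let $\xi$ be $\F_0$-measurable. Then $\E\big[|a\e_t|1\{Z_0=\xi\}\big]\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $\e_t=\Psi(L)\eta_t$ is a causal invertible ARMA process, driven by stationary ergodic martingale differences with finite, positive definite variance $V$. Then $\E[Z_0\eta_1']=\rho^{-1}a\Psi(1/\rho)V\neq0$, so the second alternative in (i) holds. This verifies Assumption 2 of \citet{Blu}, with a fixed initial value, for ARCH and ARMA--GARCH innovations with finite variance. Part (ii) is an unconditional counterpart of the non-atomicity result of \citet{LWb}. The proof of (i), which plays a conditional limit theorem against stationarity, is in the spirit of \citet{Bla}.
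\end{remark}

\section{Implications}\label{sec:imp}
We first characterize the innovation sequences for which least squares is consistent. We then check the characterization for martingale differences, and finally return to Anderson's forward and backward averages.

\subsection{A Criterion for Consistency}
Define $S_T:=\sum_{t=1}^T|\e_t|^2$ and the sample autocorrelations $\hat\Gamma_{h,T}:=S_T^{-1}\sum_{t=1}^T\e_{t-h}\e_t'$.

\begin{theorem}\label{thm:iff}
Let a sequence $(\e_t)$ satisfy
\begin{equation}\label{eq:neg}
S_T\to\infty,\qquad |\e_T|^2/S_T\to0,\qquad \liminf_T\lambda_{\min}(\hat\Gamma_{0,T})>0 .
\end{equation}
Then the following are equivalent.
\begin{itemize}
\item[(i)] $\hat\Gamma_{h,T}\to0$ for every $h\ge1$.
\item[(ii)] $\hT\to\Theta$ in every model \eqref{eq:model} driven by this sequence for which $K=E_e$.
\end{itemize}
If (i) holds and $K\ne E_e$, then $\hT$ does not converge to $\Theta$.
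\end{theorem}

For $n=1$ the last condition in \eqref{eq:neg} is automatic. There is also a weak version, which needs neither a variance nor a mean.

\begin{corollary}\label{cor:weak}
Let $n=1$, and let $(\e_t)$ be stationary, ergodic and not identically zero, with $\E\log^+|\e_t|<\infty$. Then $\hat\Gamma_{h,T}\overset{\Prob}{\to}0$ for every $h\geq1$ if and only if $(\hT-\Theta)1\{K=E_e\}\overset{\Prob}{\to}0$ in every model \eqref{eq:model}.
\end{corollary}

\subsection{Results for Martingale Difference Innovations}
The next assumption takes the place of \eqref{eq:mz}. It restricts the size of the innovations only through their marginal laws.

\begin{assumption}\label{ass:mds}
$(\e_t,\F_t)$ is a martingale difference sequence, $X_0$ is $\F_0$-measurable, and
\begin{equation}\label{eq:tail}
\int_0^\infty\sup_t\Prob(|\e_t|^2>x)\,dx<\infty .
\end{equation}
\end{assumption}

Condition \eqref{eq:tail} holds if $\sup_t\E|\e_t|^{2+\delta}<\infty$. For identically distributed innovations it means finite variance. Non-degeneracy is expressed by the event
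\[
\mathcal E:=\Big\{\liminf_T\ (T+S_T)^{-1}\lambda_{\min}\Big(\sum_{t=1}^T\e_t\e_t'\Big)>0\Big\},
\]
which for $n=1$ is $\{\liminf_T S_T/T>0\}$.

\begin{theorem}\label{thm:mds}
Under Assumption \ref{ass:mds}, almost surely on $\mathcal E$, one has $\hT\to\Theta$ if and only if every explosive root has geometric multiplicity one.
\end{theorem}

The multiplicity condition always holds for $n=1$. For stationary ergodic innovations with finite, positive definite variance, the ergodic theorem gives $\Prob(\mathcal E)=1$. Thus least squares is strongly consistent for $\Theta$ in every scalar autoregression with stationary ergodic GARCH or stochastic volatility innovations of finite, positive variance.

\begin{remark}
Theorem \ref{thm:mds} contains the classical consistency statement for $\Theta$. Assume \eqref{eq:mz} and $\liminf_t\lambda_{\min}\E[\e_t\e_t'\mid\F_{t-1}]>0$ almost surely. The martingale strong law gives $\Prob(\mathcal E)=1$. Set the innovations to zero from the first date at which the conditional moment in \eqref{eq:mz} exceeds $C$. The new sequence satisfies \eqref{eq:tail}, and it equals the old one on an event whose probability tends to one as $C\to\infty$.
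\end{remark}

Finite variance cannot be replaced by any weaker tail condition.

\begin{proposition}\label{prop:sharp}
Take any symmetric law with finite mean and infinite variance. There is a stationary ergodic martingale difference sequence with this marginal law and $\Prob(\mathcal E)=1$ such that, for $n=k=1$, $m=0$, $x_0=0$ and $\Theta=0$, one has $\limsup_T|\hT|\ge1$ almost surely.
\end{proposition}

\subsection{Forward and Backward Averages in Higher Order Models}
Anderson's expansion survives in models where $\hT$ is inconsistent. The backward average must then be formed from the limiting residuals $e_t:=\e_t-\Delta\bar s_{t-1}$.

\begin{proposition}\label{prop:and}
Let Assumptions \ref{ass:F} and \ref{ass:stat} hold, and suppose there are no unit roots. With $W:=\sum_{j\ge1}(A^{-j}z)(A^{-j}z)'$,
\[
(\hT-\Theta)A^TW-\sum_{t=1}^Te_t\,(A^{t-1-T}z)'\overset{\Prob}{\longrightarrow}0 .
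\]
\end{proposition}

\begin{example}
Consider $(1-\rho L)(1-\alpha L)x_t=\mu+\e_t$ with $|\alpha|<1<|\rho|$, the model of Section 3.2 in \citet{Blu}. Let Assumption \ref{ass:stat} hold, with mean zero and $F$ of infinite support. Put $u_t:=(1-\alpha L)^{-1}\e_t$. On $\{z\neq0\}$ the space $M^\perp$ is spanned by $(1,-\rho)'$, and $(1,-\rho)\bar s_t=u_t$. By Theorem \ref{thm:stat}, almost surely on this event, the fitted roots satisfy
\[
\hat\rho_T-\rho=o(\sqrt T|\rho|^{-T}),\qquad
\hat\alpha_T\to\alpha+\frac{\E[\e_tu_{t-1}]}{\E u_t^2}=\operatorname{corr}(u_t,u_{t-1}).
\]
So $(\hT,\hat\mu_T)$ is strongly consistent there exactly when $\E[\e_tu_{t-1}]=0$. The explosive root is estimated at a geometric rate in either case.
\end{example}

\section{Conclusion}
Under Assumptions \ref{ass:path} and \ref{ass:F}, the limit of least squares depends on the innovations only through their sample autocovariances and the subspace generated by their forward average. This gave an almost sure limit for non-degenerate stationary ergodic innovations with finite variance, with further conditions only for vector models with unit roots. It also gave a necessary and sufficient condition for consistency. Together with the results on the forward average, this removed the conditional moment bound from the Lai--Wei theorem for the autoregressive coefficients.

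\appendix
\section{Proofs}

\subsection{Preliminary Results}
Lemma \ref{lem:filter} computes sample moments of filtered innovations, and Lemma \ref{lem:bdd} bounds regression coefficients by fitted values. Lemmas \ref{lem:expl}, \ref{lem:unit} and \ref{lem:det} treat the explosive, unit root and deterministic parts of a fit. Assumptions \ref{ass:path} and \ref{ass:F}(a) are in force, and $T\in\mathcal T$ is large. The constants $C<\infty$ and $\theta\in(0,1)$ may change between appearances but do not depend on $T$. Write
\[
\langle v,y\rangle_T:=c_T^{-1}\sum_{t=1}^Tv_t\bar y_t,\qquad\|v\|_T^2:=\langle v,v\rangle_T,\qquad t_0:=N+m .
\]
By \eqref{eq:P2}, $\sum_t\theta^t|\e_t|^2<\infty$ for every $\theta\in(0,1)$. Hence $z$ is well defined. Since $F\neq0$, \eqref{eq:P1} then gives
\begin{equation}\label{eq:subexp}
c_T\theta^T\to0\qquad\text{for every }\theta\in(0,1).
\end{equation}
Solve the stable part of the companion equation from the past and the explosive part from the future. For $t\ge0$ this gives
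\begin{equation}\label{eq:dec}
X_t=s_t+Gd_t+r_t+A^tz,\qquad r_t:=P_uX_t,\qquad s_t:=\sum_{j<t}H_j\e_{t-j}+A^tP_s(X_0-Gd_0).
\end{equation}
Put $\chi(\zeta):=\det(I-\zeta A)$, $\delta(\zeta):=\det(I-\zeta D)$ and $Q(\zeta):=\adj(I-\zeta A)J$. The Taylor coefficients of $bQ/\chi$ are $bA^jJ$. So by \eqref{eq:ctrl}, the polynomial $bQ$ is non-zero for every non-zero complex row $b$. Also $(I-\zeta A)H=(I-P_u)J$. Hence
\begin{equation}\label{eq:H}
bP_u=0\quad\Longrightarrow\quad bH=bJ+\zeta\,bAH\quad\text{and}\quad\chi\,bH=bQ .
\end{equation}

Call a scalar sequence $y$ \emph{filtered}, with transfer function $p=\sum_{j\in\mathbb Z}p_j\zeta^j$, if $y_t=p(L)\e_t+O(\theta^t)$ and $|p_j|\le C\theta^{|j|}$. For a fixed row $b$, the sequence $bs_{t-1}$ is filtered with transfer function $\zeta\,bH$.

\begin{lemma}\label{lem:filter}
Let $y,\tilde y$ be filtered, with transfer functions $p,\tilde p$. Then $\langle y,\tilde y\rangle_T\to\langle p,\tilde p\rangle_F$, and $y_{T+j}=o(\sqrt{c_T})$ for each fixed $j\in\mathbb Z$. Moreover, $\limsup_T\|y-\sum_{|j|\le i}p_jL^j\e\|_T\to0$ as $i\to\infty$.
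\end{lemma}
\begin{proof}
For every $j\in\mathbb Z$,
\[
c_T^{-1}\sum_{t=1}^T|\e_{t-j}|^2\le c_T^{-1}\sum_{t=1}^T|\e_t|^2+\theta^{-|j|}c_T^{-1}\sum_{t\ge1}\theta^{|T-t|}|\e_t|^2\le C\theta^{-|j|}.
\]
Thus $\|p_jL^j\e\|_T\le C\theta^{|j|/2}$, which proves the last claim. By Cauchy--Schwarz, $|p(L)\e_{T+j}|^2\le C\sum_t\theta^{|T+j-t|}|\e_t|^2=o(c_T)$, which proves the second. For finite filters the first claim follows from \eqref{eq:P1}, because shifting the range of summation alters a bounded number of terms, each of them $o(c_T)$. The last claim extends it to all filtered sequences.
\end{proof}

\begin{lemma}\label{lem:bdd}
For all rows $b,\nu$, the sequence $v_t=bX_{t-1}+\nu d_t$ satisfies $|b|\le C\|v\|_T$.
\end{lemma}
\begin{proof}
We have $\chi(L)X_t=Q(L)(\mu d_t+\e_t)$ for $t\ge N$, and $\delta(L)d_t=0$. Therefore
\[
\delta(L)\chi(L)v_t=b\,\delta(L)Q(L)\e_{t-1},\qquad t_0<t\le T.
\]
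Sum the squared moduli and divide by $c_T$. The left side is at most $C\|v\|_T^2$. The right side is $bV_Tb^*$, where $V_T\to\int|\delta|^2Q\,F(d\zeta)\,Q^*$ by Lemma \ref{lem:filter}. This limit is positive definite by Assumption \ref{ass:F}(a).
\end{proof}

Next put $A_u:=AP_u$ and
\[
\psi(\zeta):=\delta(\zeta)\det(I-\zeta A_u),\qquad U(\zeta):=\zeta\,\delta(\zeta)\adj(I-\zeta A_u)P_uJ .
\]
The polynomial $\psi$ is real, has degree at most $t_0$, and has zero set $\Lambda$. Also $U=P_uU$. From $r_t=A_ur_{t-1}+P_uJ(\mu d_t+\e_t)$ we obtain, as in the last proof,
\begin{equation}\label{eq:psi}
\psi(L)(br_{t-1}+\nu d_t)=bU(L)\e_t,\qquad t>t_0 .
\end{equation}

\begin{lemma}\label{lem:expl}
For rows $b_T$, put $g_t:=b_TA^{t-1}z$ and $\beta_T:=\max\{|b_TA^Tv|:v\in K,\ |v|\le1\}$. Then
\begin{equation}\label{eq:beta}
|g_t|\le C\beta_T\theta^{T-t}\quad(1\le t\le T),\qquad\beta_T^2\le C\sum_{t=t_0+1}^T|\psi(L)g_t|^2 .
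\end{equation}
If $\beta_T=O(\sqrt{c_T})$, then $\|g\|_T=O(1)$, $b_Tv\to0$ for $v\in K$, and $\langle g,y\rangle_T\to0$ for every filtered $y$.
\end{lemma}
\begin{proof}
The map $A$ is a bijection of $K$, and $A^{-j}$ has norm at most $C\theta^j$ there. Since $g_{T+1-j}=b_TA^TA^{-j}z$, the first bound follows. Further, $\psi(L)g_{T+1-j}=b_TA^T\psi(A^{-1})A^{-j}z$. The vectors $A^{-j}z$ with $1\le j\le N$ span $K$. The map $\psi(A^{-1})$ is invertible on $K$, because $\psi$ has no zero inside the circle. So the last $N$ terms of the sum already give the second bound.

Let $\beta_T=O(\sqrt{c_T})$. The first bound gives $\|g\|_T=O(1)$. For $v\in K$ we have $|b_Tv|\le C\beta_T\theta^T|v|\to0$ by \eqref{eq:subexp}. Finally, $|\langle g,y\rangle_T|\le C\sum_{j=0}^{T-1}\theta^j|y_{T-j}|/\sqrt{c_T}$. Each ratio is at most $\|y\|_T$, and tends to zero for fixed $j$. Dominated convergence completes the proof.
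\end{proof}

\begin{lemma}\label{lem:unit}
Let all of Assumption \ref{ass:F} hold. Let $w_t:=b_Tr_{t-1}+\nu_Td_t$, where $b_T\to b$ and $\nu_T$ is arbitrary. If $\|w\|_T=O(1)$, then $bP_u=0$, and $\langle w,y\rangle_T\to0$ for every filtered $y$.
\end{lemma}
\begin{proof}
Take any subsequence. By a diagonal argument it has a further subsequence along which $\langle w,q(L)\e\rangle_T$ converges for every Laurent row polynomial $q$. By Lemma \ref{lem:filter} the limit has modulus at most $C\|q\|_F$. By the Riesz theorem it equals $\langle f,q\rangle_F$ for some $f\in L^2(F)$.

Put $y=q(L)\e$. Summation by parts gives
\begin{equation}\label{eq:parts}
c_T^{-1}\sum_{t=t_0+1}^T\{\psi(L)w_t\}\bar y_t=\langle w,\psi(L^{-1})y\rangle_T+o(1).
\end{equation}
Indeed, the two sums differ by a bounded number of multiples of $c_T^{-1}w_t\bar y_j$, where $1\le t\le T$ and either $j\le t_0$ or $T<j\le T+t_0$. In each such term $|w_t|\le\sqrt{c_T}\|w\|_T$ and $y_j=o(\sqrt{c_T})$.

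By \eqref{eq:psi}, the left side of \eqref{eq:parts} tends to $\langle bU,q\rangle_F$. The right side tends to $\langle f,\bar\psi q\rangle_F=\langle\psi f,q\rangle_F$. Hence $\psi f=bU$ in $L^2(F)$. By Assumption \ref{ass:F}(b) we may divide by $\psi$, so
\begin{equation}\label{eq:f}
f=\zeta\,bP_u(I-\zeta A_u)^{-1}J\quad\text{in }L^2(F).
\end{equation}
Let $\mathcal B$ be the space of complex rows $a=aP_u$ for which $a(I-\zeta A_u)^{-1}J\in L^2(F)$. The identity
\[
aA_u(I-\zeta A_u)^{-1}=\zeta^{-1}\{a(I-\zeta A_u)^{-1}-a\}
\]
shows that $\mathcal BA_u\subset\mathcal B$. If $\mathcal B\ne\{0\}$, it therefore contains a left eigenvector $\ell$ of $A$ with an eigenvalue $\lambda$ of modulus one. Then $\ell J/(1-\lambda\zeta)\in L^2(F)$, contrary to Assumption \ref{ass:F}(c). So $\mathcal B=\{0\}$, and \eqref{eq:f} gives $bP_u=0$ and $f=0$.

As the first subsequence was arbitrary, $\langle w,q(L)\e\rangle_T\to0$ for all $q$. The last claim of Lemma \ref{lem:filter} extends this to every filtered $y$.
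\end{proof}

Let $\mathcal D$ be the complex span of the coordinates of $(d_t)$, and let $m_\lambda\ge0$ be the multiplicity of $\lambda$ as an eigenvalue of $D$. The coordinates are $m$ independent solutions of $\delta(L)y=0$. Hence $\mathcal D=\spn\{\lambda^tt^i:0\le i<m_\lambda\}$.

\begin{lemma}\label{lem:det}
For finitely many distinct pairs $(\lambda,i)$ with $|\lambda|=1$ and $i\geq0$, the Gram matrix of the sequences $\lambda^t(t/T)^i$ over $t_0<t\le T$, divided by $T$, has a positive definite limit. Consequently $|\nu|^2+\max_{1\le t\le T}|\nu d_t|^2\le CT^{-1}\sum_{t=t_0+1}^T|\nu d_t|^2$ for every row $\nu$.
\end{lemma}
\begin{proof}
Entries for different $\lambda$ tend to zero by Abel summation. For equal $\lambda$ they tend to $\int_0^1x^{i+j}dx$, the Gram matrix of distinct monomials. For the inequality, expand $\nu d_t$ in these bounded sequences, and note that $|\nu|\le C\max_{1\le t\le m}|\nu d_t|$.
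\end{proof}

\subsection{Proofs of Section \ref{sec:conv}}

\subsubsection{Proof of Lemma \ref{lem:limit}}
If $bM=0$ and $b\ne0$, then $\|bH\|_F>0$ by \eqref{eq:H} and Assumption \ref{ass:F}(a). So the criterion is a strictly convex quadratic. Let $\iota_i$ be the $i$th unit row. Inner products of filters with real coefficients are real, so the $i$th row of $\Delta$ is the unique $b$ with $bM=0$ and
\begin{equation}\label{eq:normal}
\langle\iota_i-\zeta\,bH,\ \zeta\,aH\rangle_F=0\qquad\text{for all rows }a\text{ with }aM=0 .
\end{equation}
Clearly $A+J\Delta=A$ on the invariant subspace $M$. Each eigenvalue $\lambda$ of the induced map on $\R^N/M$ has a row $\ell\neq0$ with $\ell M=0$ and $\ell(A+J\Delta)=\lambda\ell$. By \eqref{eq:H},
\[
\ell H=\lambda\zeta\,\ell H+\ell J(I-\zeta\Delta H).
\]
The two terms on the right are orthogonal by \eqref{eq:normal}. Hence
\[
(1-|\lambda|^2)\|\ell H\|_F^2=\|(1-\lambda\zeta)\ell H\|_F^2 .
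\]
The right side is positive, since $\chi\cdot(1-\lambda\zeta)\ell H=(1-\lambda\zeta)\ell Q$ is a non-zero polynomial. Thus $|\lambda|<1$. \qed

\subsubsection{Proof of Theorem \ref{thm:path}}
Fix $i$, and let $b_T$ and $\tilde\nu_T$ be the $i$th rows of $\hT-\Theta$ and $\hat\mu_T-\mu$. They are least-squares coefficients of $\e_{i,t}$ on $(X_{t-1},d_t)$. By \eqref{eq:dec} the fitted values are
\begin{equation}\label{eq:fit}
v_t=b_Ts_{t-1}+g_t+w_t,\qquad g_t:=b_TA^{t-1}z,\qquad w_t:=b_Tr_{t-1}+\nu_Td_t,
\end{equation}
where $\nu_T:=\tilde\nu_T+b_TGD^{-1}$. The residual is $\hat e_i=\e_i-v$.

\emph{Step 1: Bounds.} This step uses only part (a) of Assumption \ref{ass:F}. As $v$ is a projection of $\e_i$, we have $\|v\|_T\le\|\e_i\|_T=O(1)$. By Lemma \ref{lem:bdd}, $b_T$ is bounded. Pass to any subsequence along which $b_T\to b$. By Lemma \ref{lem:filter}, $\|g+w\|_T=O(1)$. By \eqref{eq:psi},
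\begin{equation}\label{eq:psig}
\psi(L)g_t=\psi(L)(g_t+w_t)-b_TU(L)\e_t,\qquad t>t_0 .
\end{equation}
Thus \eqref{eq:beta} gives $\beta_T=O(\sqrt{c_T})$. By Lemma \ref{lem:expl}, $bK=0$ and $\|g\|_T=O(1)$. Hence also $\|w\|_T=O(1)$.

\emph{Step 2: The limit.} Lemma \ref{lem:unit} gives $bP_u=0$, so $bM=0$. By Lemmas \ref{lem:expl} and \ref{lem:unit},
\begin{equation}\label{eq:orth}
\langle g+w,y\rangle_T\to0\qquad\text{for every filtered }y.
\end{equation}
If $aM=0$, then $as_{t-1}=aX_{t-1}-aGD^{-1}d_t$ is a combination of the regressors. Hence
\[
\langle\e_i-b_TLs-g-w,\ aLs\rangle_T=0 .
\]
In the limit this is \eqref{eq:normal}. So every limit point of $b_T$ is the $i$th row of $\Delta$, and $\hT\to\Theta+\Delta$.

\emph{Step 3: The remainder.} The residual is orthogonal to both $v$ and $bLs$. Therefore $\langle\hat e_i,g+w\rangle_T=-\langle\hat e_i,(b_T-b)Ls\rangle_T\to0$. With \eqref{eq:orth},
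\[
\|g+w\|_T^2=\langle\e_i-b_TLs,\ g+w\rangle_T-\langle\hat e_i,g+w\rangle_T\to0 .
\]
Thus $\|\hat e_i-(\e_i-bLs)\|_T\to0$, and Lemma \ref{lem:filter} completes (i). Since $b_TU=b_TP_uU\to0$, equations \eqref{eq:psig} and \eqref{eq:beta} now give $\beta_T=o(\sqrt{c_T})$. This is the first claim of (ii). It also gives $\|g\|_T\to0$, and so $\|w\|_T\to0$.

\emph{Step 4: Roots.} Let $Av=\rho v$, with $v\neq0$ in the complex span of $K$. By Lemma \ref{lem:limit}, $\rho$ is a simple eigenvalue of $A+J\Delta$, so it has a left eigenvector $\ell$ with $\ell v=1$. The fitted companion matrix $A+J(\hT-\Theta)$ converges to $A+J\Delta$. It therefore has a left eigenvector $\ell_T\to\ell$ for $\hat\rho_T$, and
\[
(\hat\rho_T-\rho)\,\ell_Tv=\ell_TJ(\hT-\Theta)v=\rho^{-T}\ell_TJ(\hT-\Theta)A^Tv=o(\sqrt{c_T}\,|\rho|^{-T}).
\]

\emph{Step 5: Deterministic terms.} Let $\chi_u(\zeta):=\det(I-\zeta A_u)$. As $b_TP_u\to0$, for $t>t_0$,
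\[
\chi_u(L)w_t=b_TP_u\adj(I-LA_u)J\e_{t-1}+\{\nu_T\chi_u(D^{-1})+o(1)\}d_t ,
\]
where the $o(1)$ row does not depend on $t$. If $c_T=O(T)$, the left side and the first term on the right have sums of squares $o(T)$. Lemma \ref{lem:det} gives $\nu_T\chi_u(D^{-1})\to0$. The matrix $\chi_u(D^{-1})$ is invertible when $A$ and $D$ have no common eigenvalue. So $\nu_T\to0$, which is (iii). \qed

\subsubsection{Proof of Theorem \ref{thm:stat}}
By the ergodic theorem and Remark \ref{rem:P2}, Assumption \ref{ass:path} holds on an event of probability one that involves only the innovations. Apply Theorem \ref{thm:path} at each outcome in this event. Solving \eqref{eq:normal} gives \eqref{eq:limit}.

For the last claim, recall that for $|\lambda|=1$ the limit $\xi_\lambda:=\lim_TT^{-1}\sum_{t=1}^T\lambda^{-t}\e_t$ exists almost surely and in mean square. It is zero when $F$ has no atom at $\bar\lambda$. The process
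\begin{equation}\label{eq:eta}
\eta_t:=\e_t-\sum_{\lambda\in\Lambda}\xi_\lambda\lambda^t
\end{equation}
is a real, time-invariant function of $(\e_t)$, so it is stationary and ergodic. Its spectral measure $F_0$ is $F$ with the atoms in $\Lambda$ removed. It satisfies (a), since $\|p\|_{F_0}=0$ implies $\|\psi p\|_F=0$. Without unit roots, $F_0$ therefore satisfies all of Assumption \ref{ass:F}. Moreover the coordinates of $\e_t-\eta_t$ then lie in $\mathcal D$, and can be absorbed into $\mu d_t$. The first claim holds simultaneously for all $\mu$, so it applies with $\eta$ as the innovation. \qed

\subsubsection{Proof of Theorem \ref{thm:scalar}}
We first cancel as many unit roots as possible. Each remaining unit root then either satisfies (b) and (c), or is dominated by a deterministic trend. The set $\Lambda$ is always that of the original model.

\emph{Step 1: Cancelling roots.} For $n=1$ the model reads $\chi(L)x_t=\mu d_t+\e_t$. Take $\eta$ and $F_0$ from \eqref{eq:eta}. Consider the finitely many real factors $\phi$ of $\chi$ with $\phi(0)=1$, all zeros on the circle, and $1/\phi\in L^2(F_0)$. For each of them, define $\eta^\phi:=\phi(L)^{-1}\eta$ as a mean-square limit of finite filters. This process is stationary and ergodic. Its spectral measure $F_0/|\phi|^2$ has infinite support and no atom in $\Lambda$.

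Fix an outcome at which, for every such $\phi$, the identity $\phi(L)\eta^\phi=\eta$ holds, the sample autocovariances of $\eta^\phi$ converge to their expectations, and $\sum_{t\le T}\lambda^{-t}\eta^\phi_t=o(T)$ for $\lambda\in\Lambda$. Almost every outcome qualifies. Choose $\phi$ of largest degree such that
\[
\big((\chi/\phi)(L)x_t-\eta_t^\phi\big)_{t\ge1}\in\mathcal D+\spn\{\lambda^t:\lambda\in\Lambda\}.
\]
The choice $\phi=1$ is always available. The data satisfy \eqref{eq:model} with lag polynomial $\chi/\phi$, padded with zero coefficients, and $\hT$ depends only on the data. After renaming $\chi$, $A$, $\mu$, $\eta$ and $F_0$, we may assume that the maximal choice is $\phi=1$ and that
\[
\chi(L)x_t=\mu d_t+\e_t,\qquad\e_t=\eta_t+\sum_{\lambda\in\Lambda,\ m_\lambda=0}\gamma_\lambda\lambda^t .
\]
This sequence satisfies Assumptions \ref{ass:path} and \ref{ass:F}(a) with $c_T=T$. Its measure $F$ is $F_0$ plus atoms $|\gamma_\lambda|^2$ at $\bar\lambda$.

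Let $\lambda$ be a unit root of the new model, and put $m_\lambda':=\max(m_\lambda,1)$. The deterministic input $\mu d_t+\e_t-\eta_t$ has a component $\lambda^t\pi_\lambda(t)$, where $\pi_\lambda$ is a polynomial of degree at most $m_\lambda'-1$. Call $\lambda$ \emph{trending} if the coefficient of $t^{m_\lambda'-1}$ is non-zero. This property is preserved by conjugation.

The measure $F$ has no atom at a non-trending unit root or at an eigenvalue of $D$. Also, (c) holds at every non-trending unit root $\lambda$. Otherwise $1/\phi\in L^2(F_0)$, where $\phi=1-\lambda\zeta$ for real $\lambda$ and $\phi=(1-\lambda\zeta)(1-\bar\lambda\zeta)$ for non-real $\lambda$. The operator $\phi(L)$ maps $(\chi/\phi)(L)x_t-\eta_t^\phi$ to the deterministic input. Solving this difference equation raises the polynomial degrees at $\lambda$ and $\bar\lambda$ to at most $m_\lambda'-1$, and raises no other degree. This contradicts maximality.

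\emph{Step 2: Trending roots.} Let $\lambda$ be trending, with multiplicity $k_\lambda$ in $A$. A scalar companion matrix has one Jordan block per eigenvalue. So there is a chain of rows with $\ell_jA=\lambda\ell_j+\ell_{j-1}$ for $1\le j\le k_\lambda$, where $\ell_0=0$ and $\ell_1J\ne0$.

The deterministic input at frequencies other than $\lambda$ contributes to $\ell_jX_t$ a particular solution that is an element of $\mathcal D$ plus a bounded sequence. Subtract it, multiply by $\lambda^{-t}$, and call the result $Y_{j,t}$. With $Y_{0,t}=0$,
\[
Y_{j,t}-Y_{j,t-1}=\lambda^{-1}Y_{j-1,t-1}+\ell_jJ\{\pi_\lambda(t)+\lambda^{-t}\eta_t\}.
\]
The partial sums of $\lambda^{-t}\eta_t$ are $o(t)$. Induction on $j$ gives $Y_{j,t}\sim\kappa_jt^{m_\lambda'+j-1}$ with $\kappa_j\neq0$. Now subtract the relevant element of $\mathcal D$ from $\ell_jX_{t-1}$, and divide by $\lambda^{-1}\kappa_jT^{m_\lambda'+j-1}$. The resulting regressor equals
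\[
\lambda^t(t/T)^{m_\lambda'+j-1}+o(1),\qquad\text{uniformly in }1\le t\le T .
\]
Stack these regressors, together with $\lambda^t(t/T)^i$ for $0\le i<m_\lambda$, over all trending $\lambda$, in a vector $u_t$. The pairs of frequency and exponent that occur are distinct, so Lemma \ref{lem:det} applies to $u_t$.

\emph{Step 3: Splitting the fit.} Step 1 of the proof of Theorem \ref{thm:path} applies. So $b_T$ is bounded, and along any subsequence with $b_T\to b$ we have $bK=0$, $\beta_T=O(\sqrt T)$ and $\|w\|_T=O(1)$.

Let $P^\circ$ be the spectral projection for the non-trending unit roots. Let $d_t^\circ$ be a real basis of the part of $\mathcal D$ at frequencies that are not trending. Let $r_t^\circ$ be $P^\circ X_t$ minus its particular solution, in $\mathcal D$, for the part of $\mu d_t$ at trending frequencies. Then $r_t^\circ=AP^\circ r^\circ_{t-1}+P^\circ J(\mu^\circ d_t^\circ+\e_t)$ for some $\mu^\circ$, and
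\[
w_t=\alpha_Tu_t+w_t^\circ,\qquad w_t^\circ=b_Tr_{t-1}^\circ+\nu_T^\circ d_t^\circ .
\]
Define $\psi^\circ$ and $U^\circ$ from $(P^\circ,d^\circ)$ as before, so that $\psi^\circ(L)w_t^\circ=b_TU^\circ(L)\e_t$ for $t>t_0$. It follows that $\alpha_T\psi^\circ(L)u_t$ has bounded mean square. Up to a uniform $o(1)$, the operator $\psi^\circ(L)$ multiplies an entry of $u_t$ at frequency $\lambda$ by $\psi^\circ(\bar\lambda)\neq0$. By Lemma \ref{lem:det}, $\alpha_T$ is bounded. Since the normalizations in Step 2 diverge, $b(P_u-P^\circ)=0$. Also $\|w^\circ\|_T=O(1)$.

The proof of Lemma \ref{lem:unit} uses only the recursion for $r_t$, and conditions (b) and (c) at the frequencies involved. By Step 1 it applies to $w^\circ$. Hence $bP^\circ=0$, so $bM=0$, and $\langle w^\circ,y\rangle_T\to0$ for filtered $y$.

Next take $y_t=\lambda^t(t/T)^i$ with $\lambda$ trending. As $y$ is bounded, \eqref{eq:parts} holds for $w^\circ$ and $\psi^\circ$. Its left side tends to zero because $b_TU^\circ\to0$. On the right, $\psi^\circ(L^{-1})y_t=\psi^\circ(\lambda)y_t+O(1/T)$. Thus $w^\circ$ is asymptotically orthogonal to each entry of $u$. By \eqref{eq:beta}, so is $g$.

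\emph{Step 4: The limit.} Pass to a further subsequence with $\alpha_T\to\alpha$. The residual is orthogonal to $R's_{t-1}$ and to $u_t$, and $g+w^\circ$ is asymptotically orthogonal to both. Hence $(b,\alpha)$ solves the limit of the normal equations for the regression of $\e_t$ on $(R's_{t-1},u_t)$.

These equations converge along the full sequence. Indeed, up to $O(\theta^t)$, a filter of $\e$ is a filter of $\eta$ plus sinusoids with frequencies in $\Lambda$. By Abel summation and Lemma \ref{lem:filter}, filters of $\eta$ are asymptotically orthogonal to all $\lambda^t(t/T)^i$ with $\lambda\in\Lambda$.

The limiting equations are also non-singular. For $aM=0$, the limiting mean square of $as_{t-1}+\tilde\alpha u_t$ is at least $\|aH\|_{F_0}^2$, which is positive if $a\ne0$. If $a=0$ and $\tilde\alpha\ne0$, it is positive by Lemma \ref{lem:det}. So the bounded sequence $b_T$ has a single limit point. \qed

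\subsection{Proofs of Section \ref{sec:z}}

\subsubsection{Proof of Lemma \ref{lem:hautus}}
If $\ell z=0$ for such an $\ell$, then $\ell$ vanishes on $K$ but not on $E_e$. Conversely, let $K\ne E_e$. The complex rows that vanish on $E_s+E_u+K$ form a non-zero space, invariant under right multiplication by $A$. It contains a left eigenvector. Its eigenvalue is explosive, and it annihilates $z$. Finally, in an eigenspace of dimension at least two, the single equation $\ell z=0$ has a non-zero solution. \qed

\subsubsection{Proof of Theorem \ref{thm:z}}
In both cases the series for $Z_t$ converges almost surely. Let $B:=\{Z_0=\xi\}$. For every $t\geq0$,
\[
B=\{Z_t=\xi_t\},\qquad\xi_t:=\rho^t\Big(\xi-\sum_{j=1}^t\rho^{-j}a\e_j\Big),
\]
and $\xi_t$ is $\F_t$-measurable. By L\'evy's zero-one law, $\Prob(B\mid\F_t)\to1_B$ almost surely.

\emph{Proof of (i).} Suppose $\Prob(B)>0$. Let $\pi_t\in[0,1]$ be the mass of the largest atom of the conditional law of $Z_t$ given $\F_t$. It is a fixed measurable function of $(\e_t,\e_{t-1},\dots)$, so $(\pi_t)$ is stationary and ergodic. Since $\pi_t\ge\Prob(B\mid\F_t)$, we have $\pi_t\to1$ on $B$. The ergodic theorem forces $\E\pi_0=1$. So the conditional law of $Z_0$ given $\F_0$ is almost surely a point mass, which is the first alternative.

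\emph{Proof of (ii).} The variables $Z_t$ are uniformly integrable, and $\E[Z_t\mid\F_t]=0$. As $Z_t$ equals the $\F_t$-measurable variable $\xi_t$ on $B$,
\[
\E[|Z_t|1_B\mid\F_t]=\big|\E[Z_t1_B\mid\F_t]\big|=\big|\E[Z_t1_{B^c}\mid\F_t]\big|\le\E[|Z_t|1_{B^c}\mid\F_t].
\]
Integrate over $B_t:=\{\Prob(B\mid\F_t)>1/2\}$, and add $\E[|Z_t|1_{B\setminus B_t}]$ to both sides. This yields $\E[|Z_t|1_B]\le\E[|Z_t|1_{B\triangle B_t}]$. The right side tends to zero, because $\Prob(B\triangle B_t)\to0$. The claim follows from $a\e_t=\rho Z_{t-1}-Z_t$. \qed

\subsection{Proofs of Section \ref{sec:imp}}

\subsubsection{Proof of Theorem \ref{thm:iff}}
Take $c_T=S_T$ and fix $\theta\in(0,1)$. By \eqref{eq:neg}, $S_{T+1}/S_T\to1$. So $|\e_{T+j}|^2/S_T\to0$ for each fixed $j\in\mathbb Z$. For large $T$ this ratio is at most $\theta^{-|j|/2}$ for all $j$. Dominated convergence gives \eqref{eq:P2}.

Assume (i). Every subsequence has a further subsequence along which $\hat\Gamma_{0,T}\to V$, with $V$ positive definite. Along it, \eqref{eq:P1} holds with $F$ equal to $V$ times the uniform law on the circle. This $F$ satisfies Assumption \ref{ass:F}, so $\hT\to\Theta+\Delta$ along it.

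By \eqref{eq:normal}, $\Delta=0$ if and only if $aH_{-1}V=0$ whenever $aM=0$. Since $H_{-1}=-A^{-1}P_eJ$ and $M\cap E_e=K$, this says that the columns of $A^{-1}P_eJ$ lie in $K$. By \eqref{eq:ctrl} and the invariance of $K$, that is equivalent to $K=E_e$. This proves (ii) and the final claim.

Assume (ii). Take $\Theta=0$, $m=0$, zero initial values and any $k$, so that $K=E_e=\{0\}$. The normal equations read $\sum_t\e_tX_{t-1}'=\hT\sum_tX_{t-1}X_{t-1}'$, and the last sum has trace at most $kS_T$. Hence $\hat\Gamma_{h,T}\to0$ for $1\le h\le k$. \qed

\subsubsection{Proof of Corollary \ref{cor:weak}}
By ergodicity, $S_T\to\infty$ almost surely. By the logarithmic moment, $\sum_{j\in\mathbb Z}\theta^{|j|}\e_{T+j}^2$ is almost surely finite, and its law does not depend on $T$. So \eqref{eq:P2} holds in probability with $c_T=S_T$. By monotonicity, it is enough to consider countably many $\theta$.

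Suppose the sample autocorrelations vanish in probability. Then every subsequence has a further subsequence along which Assumption \ref{ass:path} holds almost surely, with $F$ uniform. As in the previous proof, $\hT\to\Theta$ along it on $\{K=E_e\}$. This gives convergence in probability. The converse again follows from the normal equations for $\Theta=0$. \qed

\subsubsection{Proof of Theorem \ref{thm:mds}}
By \eqref{eq:tail} there is an integrable variable $Y\ge0$ with $\Prob(|\e_t|^2>x)\le\Prob(Y>x)$ for all $t$ and $x$. The Borel--Cantelli lemma gives $|\e_t|^2=o(t)$. So \eqref{eq:neg} holds almost surely on $\mathcal E$.

Put $\tilde\e_t:=\e_t1\{|\e_t|^2\le t\}$, which eventually equals $\e_t$, and $m_t:=\E[\tilde\e_t\mid\F_{t-1}]$. Fix $h\ge1$. We have
\[
\sum_tt^{-2}\E|\tilde\e_t|^4\le\E\sum_tt^{-2}\min(Y,t)^2\le3\E Y .
\]
Hence $\sum_tt^{-1}\tilde\e_{t-h}(\tilde\e_t-m_t)'$ is a martingale bounded in $L^2$, and it converges. The martingale difference property gives $m_t=-\E[\e_t1\{|\e_t|^2>t\}\mid\F_{t-1}]$. Since $|\tilde\e_{t-h}|\le\sqrt t$,
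\[
\sum_tt^{-1}\E\big[|\tilde\e_{t-h}||m_t|\big]\le\sum_tt^{-1/2}\E\big[\sqrt Y1\{Y>t\}\big]\le2\E Y .
\]
By Kronecker's lemma, $T^{-1}\sum_{t\le T}\e_{t-h}\e_t'\to0$ almost surely. So statement (i) of Theorem \ref{thm:iff} holds almost surely on $\mathcal E$, and there $\hT\to\Theta$ if and only if $K=E_e$.

If some explosive root has geometric multiplicity above one, Lemma \ref{lem:hautus} gives $K\neq E_e$. Otherwise there are, up to scale, finitely many left eigenvectors $\ell$ to check. Fix one, and let $B:=\{\ell z=0\}$ and $a:=\ell J\neq0$. By Theorem \ref{thm:z}(ii) and the uniform integrability of $|\e_t|^2$, we have $\E[|a\e_t|^21_B]\to0$. Fatou's lemma gives $\liminf_TT^{-1}\sum_{t\le T}|a\e_t|^2=0$ almost surely on $B$. Thus $\Prob(B\cap\mathcal E)=0$. \qed

\subsubsection{Proof of Proposition \ref{prop:sharp}}
Let $\sigma_j$ be independent copies of the absolute value of a variable with the given law. Let $\eta_t$ be independent random signs and let $\tau$ be uniform on $\{0,1\}$, with all these variables independent. Put $\e_t:=\eta_t\sigma_{\lfloor(t+\tau)/2\rfloor}$, so that each magnitude is used at two consecutive dates. This is a stationary ergodic martingale difference sequence with the given marginal law, and $S_T/T\to\infty$.

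\citet{Kes} shows that independent, identically distributed $Y_j\ge0$ with infinite mean satisfy $\limsup_jY_j/\sum_{0\le i<j}Y_i=\infty$ almost surely. Apply this to $\sigma_j^2$, and let $T$ be the second date at which $\sigma_j$ is used. Along a random subsequence $S_{T-2}=o(\sigma_j^2)$. There
\[
\hT=\frac{\pm\sigma_j^2+O(\sigma_j\sqrt{S_{T-2}}+S_{T-2})}{\sigma_j^2+S_{T-2}},
\]
so $|\hT|\to1$ along that subsequence. \qed

\subsubsection{Proof of Proposition \ref{prop:and}}
Write $\Delta_T:=\hT-\Theta$, and stack \eqref{eq:fit} over the rows. This gives
\[
\hat e_t=\e_t-\Delta_Ts_{t-1}-w_t-\Delta_TA^{t-1}z .
\]
Without unit roots, each coordinate of $w_t$ has the form $\nu_Td_t$, and its mean square tends to zero. By Lemma \ref{lem:det}, $\max_{t\le T}|w_t|\to0$ almost surely. The residuals are orthogonal to $P_eX_{t-1}$ and $d_t$. So by \eqref{eq:dec} and Cauchy--Schwarz, almost surely
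\[
\sum_{t=1}^T\hat e_t(A^{t-1-T}z)'=-\sum_{t=1}^T\hat e_t(A^{-T}P_es_{t-1})'=O(T\theta^T).
\]
Insert the expression for $\hat e_t$. With $W_T:=\sum_{j=1}^T(A^{-j}z)(A^{-j}z)'$,
\[
\Delta_TA^TW_T=\sum_{t=1}^T(\e_t-\Delta_Ts_{t-1})(A^{t-1-T}z)'+o(1).
\]
The columns of $W-W_T$ lie in $K$ and are $O(\theta^T)$. By Theorem \ref{thm:path}(ii) we may replace $W_T$ by $W$. Since $s_t-\bar s_t=O(\theta^t)$ almost surely, we may replace $s$ by $\bar s$. Finally, $\sum_{t=1}^T\theta^{T-t}|\bar s_{t-1}|$ has bounded expectation and $\Delta_T\to\Delta$. So replacing $\Delta_T$ by $\Delta$ on the right changes it by $o_\Prob(1)$. \qed

\end{document}
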